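# Short proofs of the tail moment formulae for the beta two-parameter process and of a corrected bound for finite Dirichlet priors

Claude

*Autonomous unpublished manuscript*

## Summary

Ishwaran & Zarepour (2000) assess truncations of the beta two-parameter process through two formulae, one for the moments of the tail mass and one for the expected power sums of the tail weights. We obtain both from a single geometric series. The proof needs no distributional equation and no preliminary lemma that the weights sum to one. It covers all positive real powers, and any independent, identically distributed stick-breaking variables that are not almost surely zero. Its ingredients are standard, and the gain over the shortest argument that can be assembled from earlier work is small. We also give a short proof of the other theorem of that paper, in corrected form. This theorem compares the numbers of distinct values sampled under a finite Dirichlet prior and under the Dirichlet process, for a nonatomic reference distribution. Its published upper bound is valid for two or more distinct values, but can fail for one.

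*Some key words:* Beta two-parameter process; Dirichlet process; Number of distinct values; Pólya urn; Stick-breaking; Truncation.

## 1. Introduction

### 1·1. *Stick-breaking weights and their tails*

Let $V_1,V_2,\ldots$ be independent and identically distributed on $[0,1]$, and put

$$R_1=1,\qquad R_k=(1-V_1)\cdots(1-V_{k-1})\quad(k\geqslant2),\qquad p_k=R_kV_k\quad(k\geqslant1). \tag{1}$$

Thus $R_k$ is what remains of a unit stick just before the $k$th break, and $p_k=R_k-R_{k+1}$ is the piece then removed.

Take $Z_1,Z_2,\ldots$ independently from a distribution $H$, and independently of the $V_k$. When $V_k\sim\mathrm{Be}(a,b)$ with $a,b>0$, the random measure $\sum_kp_k\delta_{Z_k}$ is the beta two-parameter process $\mathscr B(a,b,H)$. The choice $a=1$, $b=\alpha$ gives the Dirichlet process $\mathrm{DP}(\alpha H)$ (Sethuraman, 1994).

The effect of truncating the sum at level $N$ is measured by

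$$U_N(r)=\Big(\sum_{k=N}^\infty p_k\Big)^r,\qquad W_N(r)=\sum_{k=N}^\infty p_k^r.$$

Theorem 2 of Ishwaran & Zarepour (2000) gives the means of both quantities. We take it to be their main theorem, since it is the one proved in their paper and it underlies the diagnostic that they recommend. Their Theorem 1, stated there without proof, is treated here as well.

### 1·2. *Earlier arguments*

The original proof takes $\sum_kp_k=1$ as evident and solves a distributional fixed-point equation for the mean of $W_1(r)$. It then passes to general $N$ by two more identities in distribution.

A shorter route can be assembled from standard pieces. Power sums can be averaged term by term, giving a geometric series; see for example Schötz (2026, proof of Corollary 5.10) for the Dirichlet process. The tail mass telescopes to $R_N$ once it is known that $R_k\to0$ almost surely. This last fact is established separately, through the series $\sum_kE\{\log(1-V_k)\}$ as in Ishwaran & James (2001), or through the limit of $E(R_k)$ as in Ghosal & van der Vaart (2017, Ch. 3). That combination is the simplest earlier proof known to us.

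The same constants also occur as transition probabilities in the Bernoulli sieve (Gnedin, 2004; Gnedin, Iksanov & Marynych, 2010, § 2). For the Dirichlet process and integer $r$, the formula for $U_N(r)$ amounts to the geometric distribution of the smallest label in a sample (Pitman & Yakubovich, 2017, Corollary 3.5).

We keep the geometric series and drop the separate convergence step. The formula for $W_N(r)$ does not require the weights to sum to one, and its case $r=1$ already identifies the tail mass. This argument is given in § 2. In § 3 we correct and prove the comparison of numbers of distinct values, and in § 4 we assess what has been simplified.

## 2. Tail moments for the beta two-parameter process

### 2·1. *The moment formulae*

Write

$$s_r=E(V_1^r),\qquad q_r=E\{(1-V_1)^r\},\qquad \gamma^{(r)}=\gamma(\gamma+1)\cdots(\gamma+r-1),$$

the last for positive integers $r$, and adopt the convention $0^0=1$.

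**Theorem 1.** *Let the $V_k$ in* (1) *be independent and identically distributed on $[0,1]$, with $\mathrm{pr}(V_1>0)>0$. For every integer $N\geqslant1$ and every real $r>0$,*

$$E\{U_N(r)\}=q_r^{N-1}, \tag{2}$$

$$E\{W_N(r)\}=q_r^{N-1}\frac{s_r}{1-q_r}. \tag{3}$$

*In particular, if $V_k\sim\mathrm{Be}(a,b)$ and $r$ is a positive integer, then*

$$E\{U_N(r)\}=\Big\{\frac{b^{(r)}}{(a+b)^{(r)}}\Big\}^{N-1},\qquad E\{W_N(r)\}=\Big\{\frac{b^{(r)}}{(a+b)^{(r)}}\Big\}^{N-1}\frac{a^{(r)}}{(a+b)^{(r)}-b^{(r)}}. \tag{4}$$

The identities (4) are the full statement of Theorem 2 of Ishwaran & Zarepour (2000). The condition $\mathrm{pr}(V_1>0)>0$ ensures that $q_r<1$.

*Proof of Theorem* 1. The factors in (1) are independent, so

$$E(R_k^r)=q_r^{k-1},\qquad E(p_k^r)=q_r^{k-1}s_r. \tag{5}$$

Summing the second identity over $k\geqslant N$ gives (3), all terms being nonnegative.

Since $p_k=R_k-R_{k+1}$, we have $\sum_{k\geqslant N}p_k\leqslant R_N$. The two sides have the same mean $q_1^{N-1}$, by (3) with $r=1$ and $s_1=1-q_1$, and so they are equal almost surely. The first identity in (5), with $k=N$, is therefore (2).

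For (4), substitute the beta integrals

$$s_r=\frac{B(a+r,b)}{B(a,b)}=\frac{a^{(r)}}{(a+b)^{(r)}},\qquad q_r=\frac{B(a,b+r)}{B(a,b)}=\frac{b^{(r)}}{(a+b)^{(r)}}.\qquad\square$$

Taking $N=1$ in the second paragraph shows that $\sum_kp_k=1$ almost surely. The normalisation of the weights is thus a by-product of the proof.

### 2·2. *The Dirichlet process*

For $V_k\sim\mathrm{Be}(1,\alpha)$ we have $q_r=\alpha/(\alpha+r)$ and $s_r=\Gamma(r+1)\Gamma(\alpha+1)/\Gamma(\alpha+r+1)$. Hence, for all real $r>0$,

$$E\{U_N(r)\}=\Big(\frac{\alpha}{\alpha+r}\Big)^{N-1},\qquad E\{W_N(r)\}=\Big(\frac{\alpha}{\alpha+r}\Big)^{N-1}\frac{\Gamma(r)\Gamma(\alpha+1)}{\Gamma(\alpha+r)}.$$

These agree with the expressions in Ishwaran & Zarepour (2000, § 4·4).

## 3. Distinct values under finite Dirichlet priors

### 3·1. *The corrected bounds*

A second approximation to $\mathrm{DP}(\alpha H)$ is

$$\mathscr P_N=\sum_{l=1}^Nw_l\delta_{Z_l},\qquad(w_1,\ldots,w_N)\sim\mathrm{Dir}(\alpha/N,\ldots,\alpha/N),$$

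with the weights independent of the $Z_l$. Denote by $C_N$ and $C_\infty$ the numbers of distinct values among $n$ observations from $\mathscr P_N$ and from $\mathrm{DP}(\alpha H)$, respectively. For $1\leqslant k\leqslant\min(n,N)$, put

$$\rho_k=\frac{\mathrm{pr}(C_N=k)}{\mathrm{pr}(C_\infty=k)},\qquad L_k=\frac{N!}{N^k(N-k)!}=\prod_{j=1}^{k-1}\Big(1-\frac jN\Big).$$

Theorem 1 of Ishwaran & Zarepour (2000) asserts that $L_k\leqslant\rho_k\leqslant n^{\alpha k/N}$ for all such $k$ when $H$ is nonatomic. This cannot be proved as stated. Take $n=N=2$ and $\alpha=1$, so that $w_1\sim\mathrm{Be}(\tfrac12,\tfrac12)$. Then

$$\mathrm{pr}(C_N=1)=2E(w_1^2)=\tfrac34,\qquad\mathrm{pr}(C_\infty=1)=E\{W_1(2)\}=\tfrac12,$$

and $\rho_1=3/2$ exceeds the asserted bound $\sqrt2$. The next result establishes the assertion in every case in which it is true.

**Theorem 2.** *Let $H$ be nonatomic, $\alpha>0$ and $1\leqslant k\leqslant\min(n,N)$. Then*

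$$L_k\leqslant\rho_k\leqslant L_k\prod_{i=k}^{n-1}\Big(1+\frac{\alpha k}{Ni}\Big), \tag{6}$$

*with equality on the right when $k=1$. The inequality $\rho_k\leqslant n^{\alpha k/N}$ holds whenever $k\geqslant2$. For $k=1$ it holds if and only if $n=1$ or $\alpha\geqslant N$.*

For fixed $n$, $k$ and $\alpha$, both bounds in (6) tend to one as $N\to\infty$. The convergence of the distribution of $C_N$ to that of $C_\infty$ is therefore unaffected by the correction.

### 3·2. *Comparison of the two urn schemes*

One could compare the probabilities of whole partitions, using the Ewens sampling formula and its finite Dirichlet counterpart; see Huillet & Paroissin (2008) for these formulae. It suffices, however, to record whether each observation is new or a repeat.

We use the urn rule of Blackwell & MacQueen (1973): in a sample from $\mathrm{DP}(\alpha H)$, the conditional distribution of $Y_{i+1}$ given $Y_1,\ldots,Y_i$ is $(\alpha H+\delta_{Y_1}+\cdots+\delta_{Y_i})/(\alpha+i)$.

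*Proof of Theorem* 2. Put $x=\alpha/N$. The atoms of $\mathscr P_N$ are almost surely distinct, so we may count distinct labels. If label $l$ has occurred $m_l$ times in $i$ observations, then by Dirichlet conjugacy it occurs next with probability $(x+m_l)/(\alpha+i)$. Thus, after $i$ observations showing $j$ distinct values,

$$\mathrm{pr}(\text{new})=\frac{\alpha-jx}{\alpha+i},\qquad\mathrm{pr}(\text{repeat})=\frac{i+jx}{\alpha+i}. \tag{7}$$

By the urn rule and the nonatomicity of $H$, the Dirichlet process obeys (7) with $x$ replaced by zero.

Fix a pattern of $k$ new values and $n-k$ repeats, beginning with a new value. Divide its probability under $\mathscr P_N$ by its probability under the Dirichlet process, step by step. The new values contribute $\prod_{j<k}(1-j/N)=L_k$. If the $t$th repeat comes when $j$ distinct values have been seen, then $i=j+t-1$. Since $j\leqslant k$, its contribution satisfies

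$$1\leqslant1+\frac{jx}{j+t-1}\leqslant1+\frac{kx}{k+t-1}\qquad(t=1,\ldots,n-k).$$

The ratio for every pattern therefore lies between the bounds in (6), and so does their weighted average $\rho_k$. When $k=1$ we always have $j=k$, which gives equality on the right.

For $k\geqslant2$, the inequalities $L_k\leqslant1$ and $1+u\leqslant e^u$ yield

$$\rho_k\leqslant\exp\Big(kx\sum_{i=k}^{n-1}\frac1i\Big)\leqslant\Big(\frac{n-1}{k-1}\Big)^{kx}\leqslant n^{kx}.$$

For $k=1$, compare the products

$$\rho_1=\prod_{i=1}^{n-1}\Big(1+\frac xi\Big),\qquad n^x=\prod_{i=1}^{n-1}\Big(1+\frac1i\Big)^x.$$

Both equal one if $n=1$. Otherwise apply Bernoulli's inequality to each factor: $1+x/i\leqslant(1+1/i)^x$ when $x\geqslant1$, while $1+x/i>(1+1/i)^x$ when $0<x<1$. $\square$

## 4. Discussion

Compared with the original proof, the argument of § 2 removes the fixed-point equation, the separate treatment of $N=1$ and the two distributional factorisations. It also proves the normalisation that was previously taken for granted.

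Compared with the shorter route described in § 1·2, it saves only the separate proof that $R_k\to0$, which is replaced by a comparison of two means already computed. That comparison is closely related to the criterion of Ghosal & van der Vaart (2017). We therefore claim a streamlining of a standard calculation, and not a new method or a large reduction in length.

The argument of § 3 avoids cluster sizes and partition formulae. It gives a sharper upper bound for $k\geqslant2$ and determines exactly when the published bound fails. The 2000 paper refers for details to a report later published as Ishwaran & Zarepour (2002). We have not checked our proof against the text of that article, and our correction concerns the statement as printed in 2000.
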